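# Many-Eyes and Sentinels with False Alarms: An Exact Dichotomy for Large Odd Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

A group can watch for predators through one attentive sentinel or through many casual eyes. Pilgrim et al. showed that when vigilance adds across individuals, the curvature of its cost decides between the two, and they hypothesised that this holds for sensory systems in general. Watchers that raise false alarms fall outside their argument, because conflicting reports must be weighed and vigilance no longer adds. We prove an exact dichotomy for such watchers, assuming independent yes/no reports, symmetric errors, two equally likely states and optimal pooling. Measure effort by equivalent watching time $\tau$. For every odd group size $N$ above an absolute constant (which we do not compute), and for every level of group accuracy, there is an explicit exponent $\gamma>1$ with the following property. Costs strictly concave in $\tau^\gamma$ make a single sentinel the unique cheapest strategy, and costs strictly convex in $\tau^\gamma$ do the same for $N$ equal watchers. Under power-law costs, therefore, no hierarchy, mixture or intermediate committee is optimal, and sentinels can be optimal even when costs are convex in time. The dichotomy applies to cooperative optima and to potential-maximising equilibria of selfish groups.

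#### Keywords

collective vigilance | false alarms | sentinels | many-eyes | Condorcet jury | weighted majority

## 1 Introduction

Some animal groups spread the work of predator detection over all their members [2], while others leave it to a lookout [3]. Pilgrim et al. [1] explained both patterns with one model. If protection depends on the sum of individual vigilances, then concave costs favour sentinels and convex costs favour many-eyes. They closed by suggesting that this dichotomy is universal among sensory systems.

Summing vigilance is appropriate when every alarm is true, so that one detection saves everyone. Real alarms are often false [4], and groups can gain by responding only to a quorum [5]. With fallible watchers the best response is a vote weighted by reliability [6, 7]. Group performance is then not a function of a sum of individual contributions. A second watcher adds nothing to an equally good first, while a third does add something. It is no longer clear that either classical strategy should be optimal, since a group might do better with a few good watchers, a leader with helpers, or a graded hierarchy.

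Related work does not settle this. Jury theory has examined the trade-off between size and competence under majority voting [8, 9], and the choice of committee size when signals are costly [10]. Identical sensors are known to lose nothing in error exponent by using identical rules [11]. For unequal watchers there are general upper and lower bounds on the error of the optimal vote [12, 13]. In the limit of very weak signals there are finer estimates in terms of the largest weight [14, 15, 16]. To our knowledge, none of these results identifies the cheapest allocation of reliability when both the allocation and the voting rule are unrestricted.

Here we identify it for independent watchers with symmetric errors, in all sufficiently large groups of odd size, with one size threshold valid at every accuracy. The main result is a sharp inequality whose only equality cases are the sentinel and many-eyes strategies. It restores the concave/convex dichotomy exactly, on a new scale of vigilance. We also give explicit sufficient conditions for small groups, and show that the restriction to odd sizes cannot simply be dropped.

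## 2 A General Model of Fallible Vigilance

Following [1], individual $i$ has fitness

$$f_i=b(T)-c(\tau_i), \tag{1}$$

where $\tau_i$ is its effort and $T$ measures the accuracy of the group.

### 2.1 Defining Vigilance

A disturbance is a predator ($\theta=1$) or harmless ($\theta=-1$), with equal probability. Individual $i$ reports $x_i\in\{-1,1\}$. In either state the report is correct with probability $p_i\in[1/2,1)$, and reports are independent given $\theta$. With $\Phi$ the standard normal distribution function, put

$$\tau_i=\Phi^{-1}(p_i)^2 .$$

This is only a change of variable, so it places no restriction on the sensory mechanism. We call it *watching time*. An animal that accumulates evidence $O_i\sim\mathcal N(\theta\tau_i,\tau_i)$ and reports its sign is correct with probability $p_i$.

### 2.2 The Benefit of Collective Vigilance, $b(T)$

The group uses the most accurate of all rules based on the reports. We write its probability of being correct as $\Phi(\sqrt T)$, so $T$ is the time a lone watcher would need to match the group. The benefit function $b$ is arbitrary.

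If the raw evidence $O_i$ could be pooled, we would have $T=\sum_i\tau_i$, which is the model of [1]. With reports alone, $T\le\sum_i\tau_i$. To compute $T$, define

$$a_i=\tfrac12\log\frac{p_i}{1-p_i},\qquad u_i=\log\cosh a_i,\qquad U=\sum_i u_i,\qquad X=\sum_i a_ix_i .$$

The reports have likelihood $2^{-N}e^{\theta X-U}$, so the best rule follows the sign of $X$ [6, 7]. Twice its error probability is

$$Q(T):=2\bigl(1-\Phi(\sqrt T)\bigr)=e^{-U}\,\mathbb E\,e^{-|X|}=1-\frac{\mathbb E\sinh|X|}{\mathbb E\cosh X}. \tag{2}$$

Here and below, $\mathbb E$ treats the $x_i$ as independent fair signs.

### 2.3 The Costs of Vigilance

The cost $c$ is strictly increasing on $[0,\infty)$, with $c(0)=0$. Fix an odd $N\ge3$ and $T>0$. The **sentinel** strategy gives one individual time $T$ and all others zero. The **many-eyes** strategy gives everyone the time $\bar\tau$ at which a simple majority attains $T$.

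Exactly one power law makes these two strategies equally expensive. Its exponent solves $N\bar\tau^\gamma=T^\gamma$:

$$\gamma=\gamma(N,T)=\frac{\log N}{\log (N/R)},\qquad R=\frac{N\bar\tau}{T}. \tag{3}$$

The factor $R$ is the extra watching time that many-eyes needs because only reports are shared. We show in Section 6.2 that

$$\frac{\pi}{2}\cdot\frac{N}{N+1}\le R\le2 . \tag{4}$$

Thus $\gamma>1$, and $\gamma-1$ has order $1/\log N$ uniformly in $T$.

## 3 Results

### 3.1 The Dichotomy

A sentinel gains almost nothing from slightly attentive companions, because they matter only when they jointly outvote it. A crowd of equal watchers gains little information by promoting one member, and pays a convex price for doing so. These observations suggest that both strategies are locally efficient. The main theorem says that every other allocation is strictly worse.

**Theorem 1.** *There is an absolute constant $N_0$ such that the following holds for every odd $N\ge N_0$ and every $T>0$. If $(\tau_1,\dots,\tau_N)$ attains $T$ and $\gamma=\gamma(N,T)$, then*

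$$\sum_{i=1}^N\tau_i^{\gamma}\ \ge\ T^{\gamma}. \tag{5}$$

*Equality holds exactly for the sentinel and many-eyes strategies.*

The proof is in the Supplementary Information (SI). The theorem identifies $v=\tau^\gamma$ as the scale on which to judge the curvature of costs.

**Theorem 2.** *Let $N\ge N_0$ be odd and $T>0$, and write $c(\tau)=\tilde c(\tau^\gamma)$. Among all allocations attaining $T$, those of least total cost are as follows.*

- *If $\tilde c$ is strictly concave: only the sentinel strategy.*
- *If $\tilde c$ is linear: the sentinel strategy and the many-eyes strategy, and nothing else.*
- *If $\tilde c$ is strictly convex: only the many-eyes strategy.*

*Proof.* Put $v_i=\tau_i^\gamma$. In the concave case, $\sum\tilde c(v_i)\ge\tilde c(\sum v_i)\ge\tilde c(T^\gamma)$, and the first step is strict unless there is one watcher. In the convex case, $\sum\tilde c(v_i)\ge N\tilde c(\sum v_i/N)\ge N\tilde c(\bar\tau^\gamma)$, and the first step is strict unless all $v_i$ agree. The linear case is Theorem 1. ∎

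In the additive model, the borderline case has a whole ridge of equally good allocations. Here it has only the two extreme strategies.

### 3.2 Selfish Groups

When one individual changes its effort, its fitness changes by the same amount as

$$b(T)-\sum_i c(\tau_i).$$

This function is therefore an exact potential [17], and its global maximisers are Nash equilibria. Any such maximiser with $T>0$ is a cheapest way to attain its own $T$, so Theorem 2 applies. We make no claim about other equilibria.

### 3.3 Cooperative Groups

A cooperative group maximises $Nb(T)-\sum_ic(\tau_i)$. It may choose a different $T$, but it too attains that $T$ as cheaply as possible. This gives the following.

**Corollary.** *Let $N\ge N_0$ be odd, let $b$ be arbitrary, and let $c(\tau)\propto\tau^g$ with $g>0$. Every cooperative optimum with $T>0$, and every potential-maximising selfish equilibrium with $T>0$, is a sentinel or a many-eyes strategy. It is a sentinel if $g<\gamma(N,T)$ and many-eyes if $g>\gamma(N,T)$.*

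For $1<g<\gamma$, costs are strictly convex in watching time and yet a lone sentinel is optimal.

### 3.4 Extensions

The next result needs no lower bound on group size.

**Theorem 3.**

*(a) Every group satisfies $T\le2(U+u_{\max})$, where $u_{\max}=\max_iu_i$. Every group consisting of an odd number of equal watchers satisfies $T\ge2U$.*

*(b) Let $N\ge3$ be odd, and let $\delta\in(0,1)$ satisfy $N^\delta\le1+\delta(N-1/N)/2$. If cost is a strictly convex function of $a^{2/\delta}$, then many-eyes is the unique cheapest strategy at every accuracy.*

In (b), one can take $\delta=1/3$ for $N=3$, $\delta=1/2$ for $N=7$, and $\delta=0.65$ for $N=15$. For weak watchers, $a^{2/\delta}$ is asymptotically proportional to $\tau^{1/\delta}$. In the other direction, $T\le\sum\tau_i$ shows that costs concave in $\tau$ favour a sentinel at every group size.

**Arbitrary costs.** Part (a) limits what unequal effort can save under any cost function. Given a group, choose the watcher $j$ with the smallest $c(\tau_j)/u_j$, and the least odd $k$ with $ku_j\ge U+u_{\max}$. Then $k$ copies of $j$ are at least as accurate and cost at most $1+3u_{\max}/U$ times as much. Here $k$ may exceed $N$.

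**Even groups.** Let $N=n+1$ be even, and take cost $\tau^g$ with $g=\log n/\log\frac{n+1}2$. When all times grow in proportion, (2) gives

$$T\sim\tfrac12\Bigl(\sum\tau_i+\min_{\pm}\Bigl|\sum\pm\tau_i\Bigr|\Bigr).$$

A sentinel and $n$ equal watchers then both cost asymptotically $T^g$, and $N$ equal watchers cost more. The allocation $(2\tau,\tau,\dots,\tau)$ costs asymptotically $T^g$ times

$$\Bigl(1+\frac{2^g}{n}\Bigr)\Bigl(1+\frac2{n+1}\Bigr)^{-g}=1+\frac{2^g-2g}{n}+O(n^{-2}).$$

This is below $1$ for large $n$, because $2g-2^g$ is positive and of order $1/\log n$. A large even group can therefore prefer a leader with a casting vote.

**Weak signals.** As all times shrink in proportion, $\sqrt T\sim\mathbb E|\sum\sqrt{\tau_i}\,x_i|$. Put $m_N=\mathbb E|x_1+\dots+x_N|$. For odd $N\ge N_0$, Theorem 1 then gives the sharp Khintchine-type inequality

$$\mathbb E\Bigl|\sum_{i=1}^N d_ix_i\Bigr|\le\max\{1,\;N^{-1/q}m_N\}\,\|d\|_q$$

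at $q=\log N/\log m_N$. Monotonicity of norms and of power means extends it to every $q\ge1$.

## 4 Discussion

The dichotomy of [1] does not depend on vigilance being additive. In large odd groups it survives false alarms exactly, even when the group may use any distribution of reliability and any rule for combining reports.

False alarms do move the boundary in favour of sentinels. A sentinel integrates all its evidence before committing to a report, whereas each member of a crowd discards information by committing separately. For costs $\tau^g$ with $g>1$, many-eyes is cheaper than a sentinel precisely when $N>R^{g/(g-1)}$. At $g=1.1$, (4) shows that the sentinel is still the cheaper of the two in a group of 101, at every accuracy. This suggests that sentinels could evolve without a vantage point when cues are ambiguous and calls are simple.

We have not computed $N_0$, and we do not know whether Theorem 1 holds for every odd $N$. For small groups we prove only the weaker statements of Section 3.4. Correlated errors, graded calls, biased reporting and unequal weighting of misses and false alarms are outside the model.

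## 5 Materials and Methods

The proofs use the following elementary facts. Write $\sigma^2=\sum_ia_i^2$.

**(F1)** The quantity $e^{-2u}=1-(2p-1)^2$ is the probability that a standard planar Gaussian lies outside $[-\sqrt\tau,\sqrt\tau]^2$. In polar coordinates,

$$e^{-2u}=\frac4\pi\int_0^{\pi/4}e^{-\tau/(2\cos^2\phi)}\,d\phi .$$

A mixture of exponentials is log-convex. Hence $u$ is concave in $\tau$, with slope decreasing from $1/\pi$ to $1/4$. In particular, $\tau/4\le u\le\tau/\pi$.

**(F2)** The function $\log\cosh a$ is convex in $a$ and concave in $a^2$. Hence $\log\cosh ta\ge t^2\log\cosh a$ for $0\le t\le1$, with the reverse inequality for $t\ge1$. Also $\prod_j\cosh ta_j\ge\cosh t\sigma$.

**(F3)** Both $u$ and $a$ are increasing and concave in $\tau$, and vanish at $0$. Multiplying $\tau$ by $s$ therefore multiplies each by a factor between $1$ and $s$. We have $a\ge\max\{u,\sqrt{2u}\}$. As $\tau\to0$, $a^2\sim2u\sim2\tau/\pi$. As $\tau\to\infty$, $a\sim u\sim\tau/4$.

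**(F4)** We may regard each report as the sign of Gaussian evidence. Revealing the evidence of individuals with total time $\tau'$ cannot increase the optimal error. Twice the new error is given by (2), with their terms in $X$ replaced by $\sqrt{\tau'}\,\Gamma$ and their terms in $U$ by $\tau'/2$. Here $\Gamma$ is an independent standard normal variable.

We also use the Berry–Esseen theorem in this form [18]. If a sum of independent centred variables, each bounded by $h$, has standard deviation $\nu>0$, then its distribution function is uniformly within $h/\nu$ of that of $\mathcal N(0,\nu^2)$.

## 6 Supplementary Information - Detailed Analysis of Group Error

### 6.1 Sharpening All Reports Together

We multiply all the $a_j$ by a common factor and follow the accuracy of a fixed rule. The derivative is a Margulis–Russo formula [19]. Integrating it to share credit among voters is an idea of Owen [20].

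Let $\chi:\{-1,1\}^N\to[-1,1]$ be odd and nondecreasing in each coordinate. A subscript $t\ge0$ will mean that the $x_j$ are independent with means $\tanh ta_j$. Put $F(t)=\mathbb E_t\chi$, so $F(0)=0$.

The difference $\Delta_i\chi=\frac12(\chi|_{x_i=1}-\chi|_{x_i=-1})$ is nonnegative. It is an even function of the other signs, because $\chi$ is odd. Differentiating, and pairing each configuration with its negative, gives

$$F'=\sum_i\rho_i,\qquad \rho_i(t)=a_i\operatorname{Cov}_t(\chi,x_i)=a_iZ_i(t)K_i(t), \tag{6}$$

where

$$Z_i(t)=\mathbb E\bigl[\Delta_i\chi\,\cosh t(X-a_ix_i)\bigr],\qquad K_i(t)=\operatorname{sech}(ta_i)\prod_{j=1}^N\operatorname{sech}(ta_j).$$

The useful property is that **$Z_i$ is nondecreasing in $t$**.

For a positive integrable function $K$, write $\mathcal R[K]=\int_1^\infty K\big/\int_0^\infty K$. This ratio cannot fall if $K$ is lowered on $(0,1)$ and raised on $(1,\infty)$. Hence it cannot fall if $K$ is multiplied by a positive nondecreasing function.

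### 6.2 Equal Watchers

**Lemma 1.** *For an odd number $N$ of equal watchers with parameters $a>0$ and $u$,*

$$Q(T)=Q_N(a):=\int_a^\infty\operatorname{sech}^{N+1}\Big/\int_0^\infty\operatorname{sech}^{N+1}.$$

*The function $Q_N$ is convex as a function of $u$, and*

$$-\frac{d}{da}\log Q_N\ge\frac2\pi\sqrt N,\qquad 2Nu\le T\le2(N+1)u. \tag{7}$$

The last two bounds are of a classical type [21]. We include a proof.

*Proof.* For majority rule, $\Delta_i\chi\ne0$ only when $X-a_ix_i=0$. So $Z_i$ is constant, and (6) gives $Q(T)=\mathcal R[\operatorname{sech}^{N+1}(ta)]=Q_N(a)$.

The derivative $-dQ_N/du$ is proportional to $e^{-Nu}/\sinh a$. This decreases, which proves convexity.

Since $\operatorname{sech}^{N+1}$ is log-concave, its hazard rate is smallest at $0$. By (F2), $\int_0^\infty\operatorname{sech}^{N+1}\le\int_0^\infty\operatorname{sech}(t\sqrt N)\,dt=\pi/(2\sqrt N)$. This gives the first bound in (7).

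By (F2) again, $Q_N(a)\ge\mathcal R[e^{-(N+1)ut^2}]=Q(2(N+1)u)$. In the variable $z=\sqrt{2Nu}$, the function $Q_N$ is the upper tail of a density proportional to

$$e^{-z^2/2}\cdot z\,(e^{z^2/N}-1)^{-1/2}.$$

The factor after the dot decreases, so $Q_N(a)\le Q(2Nu)$. ∎

Combining (7) with (F1) proves (4).

### 6.3 Unequal Watchers

Let $\bar a,\bar u$ be the parameters corresponding to $\bar\tau$.

**Lemma 2.** *Let $N$ be odd, and let an allocation attain $T>0$. There is a probability vector $(w_i)$, supported on $\{i:a_i>0\}$, such that*

$$U+\sum_iw_iu_i\ge(N+1)\bar u,\qquad \Bigl(\sum_{a_i>0}\frac{w_i^2}{a_i^2}\Bigr)^{1/2}\le\frac4\sigma . \tag{8}$$

*Proof.* Take $\chi=\operatorname{sgn}X$, with $\operatorname{sgn}0=0$. By (2), $1-F(1)=Q(T)$. By (2) and (F2), $1-F(t)\le\operatorname{sech}t\sigma$. Thus the numbers $w_i=\int_0^\infty\rho_i$ sum to one.

Define $\alpha_i\ge0$ by $(N+1)\log\cosh\alpha_i=U+u_i$. As a function of $u=\log\cosh a$, the quantity $\log\cosh ta$ has derivative $t\tanh(ta)/\tanh a$. This derivative decreases in $a$ when $t>1$ and increases when $t<1$, because $z/\sinh z$ decreases.

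Apply Jensen's inequality to the $N+1$ factors of $K_i$. It gives $K_i(t)\ge\operatorname{sech}^{N+1}(t\alpha_i)$ for $t>1$, and the reverse for $t<1$. Since $Z_i$ is nondecreasing,

$$Q_N(\bar a)=Q(T)=\sum_i\int_1^\infty\rho_i\ \ge\ \sum_iw_i\,\mathcal R[K_i]\ \ge\ \sum_iw_i\,Q_N(\alpha_i).$$

As $Q_N$ is strictly decreasing and convex in $u$, the first inequality in (8) follows.

The centred $x_i$ are orthogonal and have variance at most one. Bessel's inequality therefore gives

$$\sum_i\operatorname{Cov}_t(\chi,x_i)^2\le\operatorname{Var}_t\chi\le2(1-F(t))\le4e^{-t\sigma}.$$

By Minkowski's inequality, the norm in (8) is at most $\int_0^\infty2e^{-t\sigma/2}\,dt=4/\sigma$. ∎

## 7 Supplementary Information - Proof of Theorem 1

The two named strategies give equality by (3). Suppose the theorem is false. Then there is a sequence of odd $N\to\infty$, with allocations attaining values $T=T_N>0$, such that

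$$\sum_i\tau_i^\gamma\le T^\gamma=N\bar\tau^\gamma \tag{9}$$

and none is a sentinel or many-eyes strategy. Order the individuals so that $\tau_1\ge\tau_2\ge\cdots$. Limits are taken along this sequence, and $C$ denotes positive constants independent of $N$.

### 7.1 Consequences of the Budget

Put

$$\varepsilon=\gamma-1,\quad y_i=\frac{\tau_i}T,\quad s_i=\frac{\tau_i}{\bar\tau},\quad B(s)=s\log s-s+1,\quad \mathcal B=\sum_iB(s_i),$$

with $B(0)=1$. We have $\mathcal B>0$, since the allocation is not many-eyes. By (4), eventually $0.4\le\varepsilon\log N\le0.8$.

Let $\kappa=\bar u/(\bar\tau\,u'(\bar\tau))$. By (F1), $1\le\kappa\le4/\pi$. If $T$ is bounded, then $\bar\tau\to0$ and $\kappa\to1$.

Concavity of $u$ gives $s_i-1\ge\kappa(u_i/\bar u-1)$. Together with $s^\gamma\ge s+\varepsilon s\log s$, this gives

$$s_i^\gamma\ge1+\gamma\kappa\,(u_i/\bar u-1)+\varepsilon B(s_i). \tag{10}$$

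Sum over all $i$, and use (9) and $\gamma\kappa\le2$:

$$N\bar u-U\ge\tfrac12\,\varepsilon\,\bar u\,\mathcal B . \tag{11}$$

For a set $I$ of individuals, write $U'=\sum_{i\notin I}u_i$. Sum (10) over $i\notin I$ only, and use (9), $\gamma\kappa\ge1$, $s_i^\gamma=Ny_i^\gamma$ and $N\bar u\le T/2$:

$$\sum_{i\in I}y_i^\gamma\le\gamma\kappa\,(1-2U'/T). \tag{12}$$

Finally, (8) gives $2U\ge(N+1)\bar u$. Now $a^2$ is convex in $u$, while $a$ is concave in $u$. With (7) and (11), we obtain

$$T/4\le U\le T/2,\qquad \sigma^2\ge T/2,\qquad \sigma\ge\tfrac12\sqrt N\,\bar a . \tag{13}$$

Pass to a subsequence on which

$$y_1\to y\in[0,1],\qquad a_1/\sigma\to\beta\in[0,1],\qquad T\to T_\infty\in[0,\infty].$$

If $T_\infty<\infty$ and $y=0$, then $a_1^2=o(T)$, so $\beta=0$. The following four cases are therefore exhaustive.

### 7.2 Close to a Sentinel: $y=1$

Let $\tau'=\sum_{i\ge2}\tau_i$. This is positive, since the allocation is not a sentinel. Hölder's inequality and (9) give

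$$(\tau'/T)^\gamma\le N^\varepsilon(1-y_1^\gamma)\le C(1-y_1). \tag{14}$$

So $\tau'/T\to0$. As $a_1\ge\tau_1/4$, eventually $\tau'\le a_1/2$.

Reveal the evidence of everyone but the first watcher. Write $z_-=\max\{-z,0\}$, so that $|z|=z+2z_-$. By (F4), a shift of the Gaussian, and $e^{-u_1-a_1}=Q(\tau_1)$,

$$Q(T)\ge e^{-u_1-\tau'/2}\,\mathbb Ee^{-|a_1+\sqrt{\tau'}\Gamma|}=Q(\tau_1)\,\mathbb Ee^{-2(a_1-\tau'+\sqrt{\tau'}\Gamma)_-}.$$

Jensen's inequality and $\mathbb E\Gamma^4=3$ now give

$$\log\frac{Q(\tau_1)}{Q(T)}\le2\,\mathbb E\bigl(a_1/2+\sqrt{\tau'}\Gamma\bigr)_-\le\frac{48\,\tau'^2}{a_1^3}.$$

The normal hazard rate is at least $\sqrt{2/\pi}$ on $[0,\infty)$, so the left side is at least $\sqrt{2/\pi}\,(\sqrt T-\sqrt{\tau_1})$. Also $a_1^2\ge\tau_1/2$. Hence $1-y_1\le C(\tau'/T)^2$.

With (14), this gives $(\tau'/T)^{2-\gamma}\ge1/C$. That is impossible, because $\tau'/T\to0$ and $\gamma\to1$.

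### 7.3 A Leader at Bounded Accuracy: $0<y<1$ and $T_\infty<\infty$

Take $I=\{i:y_i>1/\log N\}$. Then $y_i^\gamma\sim y_i$ uniformly on $I$, so (12) gives

$$\sum_{i\in I}\tau_i+2U'\le(1+o(1))\,T.$$

Reveal the evidence of $I\setminus\{1\}$. The sum $X$ becomes $a_1x_1+Y$, where

$$\operatorname{Var}Y=\sum_{i\in I\setminus\{1\}}\tau_i+\sum_{i\notin I}a_i^2\le(1-y+o(1))\,T,$$

because $a_i^2\sim2u_i$ uniformly outside $I$. By supplying extra Gaussian evidence if necessary, we may assume that $\operatorname{Var}Y/T\to1-y$.

The non-Gaussian summands of $Y/\sqrt T$ tend to zero uniformly, so $Y/\sqrt T$ converges in law to $\sqrt{1-y}\,\Gamma$. These variables are uniformly subgaussian. We may therefore pass to the limit in

$$1-Q(T)\le\frac{\mathbb E\sinh|a_1x_1+Y|}{\mathbb E\cosh(a_1x_1+Y)}. \tag{15}$$

Suppose $T_\infty>0$. The limit says that a report based on time $yT_\infty$, together with raw evidence from time $(1-y)T_\infty$, is as accurate as both pieces of raw evidence. But the almost surely unique best decision from the two pieces is the sign of their sum. That sign is not determined by the second piece and the sign of the first, so we have a contradiction.

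Suppose $T_\infty=0$. Dividing (15) by $\sqrt T$ and passing to the limit gives

$$\mathbb E|\Gamma|\le\mathbb E\bigl|\sqrt{2y/\pi}\,x_1+\sqrt{1-y}\,\Gamma\bigr| .$$

Write $x_1=\operatorname{sgn}\Gamma'$ for another independent standard normal $\Gamma'$. The variable inside the right-hand modulus is the conditional mean of the standard normal $\sqrt y\,\Gamma'+\sqrt{1-y}\,\Gamma$ given $(x_1,\Gamma)$. Its sign is again not determined by $(x_1,\Gamma)$, so Jensen's inequality gives the strict reverse inequality.

### 7.4 A Leader at High Accuracy: $y<1$, $\beta>0$ and $T_\infty=\infty$

Here $a_1\to\infty$ by (13). Let $I=\{i:a_i>\zeta a_1\}$, so that $|I|\le C\zeta^{-2}$. Choose $\zeta\to0$ so slowly that

$$\zeta^2a_1\to\infty,\qquad \zeta^\varepsilon\to1,\qquad\text{and, if } y=0,\quad \zeta^{-2}y_1\to0 .$$

By (F3), $a_i\sim u_i\sim\tau_i/4$ uniformly on $I$. We first prove that

$$\frac T2-U\le\max_{0\le t\le1}\,(ta_1-t^2U')+o(a_1). \tag{16}$$

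With probability $2^{-|I|}$, the signs on $I$ alternate, starting with $x_1=1$. Their contribution to $X$ is then a number $W\in[0,a_1]$. Put

$$Y=\sum_{i\notin I}a_ix_i,\qquad \Lambda(t)=\sum_{i\notin I}\log\cosh ta_i .$$

Choose $t\in[0,1]$ to maximise $tW-\Lambda(t)$. Let $\mathbb E^*$ denote expectation under the product measure with density $e^{-tY-\Lambda(t)}$.

Under this measure, $W+Y=\mu+V$, where $V$ is centred and $\mu=W-\Lambda'(t)$. By the choice of $t$, either $\mu=0$, or $t=1$ and $\mu\ge0$. In both cases $|\mu+V|-t(\mu+V)\le2|V|$. Hence

$$\mathbb Ee^{-|X|}\ge2^{-|I|}\,e^{\Lambda(t)-tW}\,\mathbb E^*e^{-2|V|}.$$

The summands of $V$ are bounded by $h=2\zeta a_1$, and its standard deviation $\nu$ is at most $\sigma$. If $\nu\le10h$, Chebyshev's inequality gives $|V|\le20h$ with probability at least $3/4$. If $\nu>10h$, Berry–Esseen gives $|V|\le10h$ with probability at least $(20\Phi'(1)-2)h/\nu\ge2h/\sigma$. In either case,

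$$-\log\mathbb E^*e^{-2|V|}\le40h+\log(C/\zeta)=o(a_1).$$

Also $|I|=o(a_1)$, and $\Lambda(t)\ge t^2U'$ by (F2). Since $Q(T)\le e^{-T/2}$, equation (2) now yields (16).

*Suppose $y=0$.* Then $U'\ge T/4-o(T)$, so the maximum in (16) is at most $a_1^2/(4U')=o(a_1)$. Hence $N\bar u-U\le T/2-U=o(\tau_1)$.

On the other hand, (F3) and (13) give $s_1\ge a_1/\bar a\ge\sqrt N/C$. Then (11) gives

$$N\bar u-U\ge\tfrac12\,\varepsilon\,\bar u\,s_1(\log s_1-1)\ge\tau_1/C,$$

a contradiction.

*Suppose $0<y<1$.* Pass to a further subsequence on which $2(U-U')/T\to\lambda$ and $2U'/T\to\lambda'$. Then $2a_1/T\to y/2\le\lambda$, and $\sum_{i\in I}y_i^\gamma\to2\lambda$. From (9), (12) and (16), respectively,

$$\lambda\le\frac12,\qquad \frac\pi2\lambda\le1-\lambda',\qquad 1-\lambda-\lambda'\le\max_{0\le t\le1}\Bigl(\frac{ty}2-t^2\lambda'\Bigr).$$

The maximum is therefore at least $(\pi/2-1)\lambda>\lambda/2\ge y/4$. At an interior maximiser its value would be $ty/4\le y/4$. So it is attained at $t=1$, and the third inequality becomes $1\le\lambda+y/2$. This contradicts $\lambda\le1/2$ and $y<1$.

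### 7.5 No Leader: $\beta=0$

We first show that the allocation is nearly equal. By (11), (8) and (F3),

$$\tfrac12\varepsilon\mathcal B\le N-U/\bar u\le\sum_iw_i(u_i/\bar u-1)\le\sum_{s_i>1}w_i(s_i-1). \tag{17}$$

Consider the terms with $s_i>8$. For these, $B(s_i)\ge\frac12s_i\log s_i$. By (8), (13) and (F3),

$$w_i\le\min\{4a_1/\sigma,\ 8s_i/\sqrt N\}.$$

If $s_i\le N^{1/4}$, the second bound gives $w_i=o(\varepsilon)$. If $s_i>N^{1/4}$, the first gives $w_i=o(1)$, while $\varepsilon\log s_i\ge0.1$. Thus $w_is_i=o(\varepsilon)B(s_i)$ uniformly, and these terms contribute $o(\varepsilon)\mathcal B$ to (17).

For $1<s_i\le8$, we have $a_i\le8\bar a$ and $(s_i-1)^2\le CB(s_i)$. By Cauchy–Schwarz, (8) and (13), these terms contribute at most $C\sqrt{\mathcal B/N}$. We conclude that

$$\mathcal B\le\frac{C}{\varepsilon^2N}. \tag{18}$$

In particular, $s_i\to1$ uniformly.

We now use parity to exclude a small but nonzero $\mathcal B$. Let $\hat a$ be the mean of the $a_i$, and write $a_i=\hat a(1+d_i)$. Then $\sum d_i=0$, and by (F3),

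$$\sum d_i^2\le\hat a^{-2}\sum(a_i-\bar a)^2\le C\mathcal B .$$

Put $M=\sum x_i$ and $\xi=\sum d_ix_i$, so that $X=\hat a(M+\xi)$. Given $M$, the signs are exchangeable, so $\mathbb E[\xi\mid M]=0$.

For the same reason, $\mathbb E[\xi^4\mid M]$ is a combination of the five monomial symmetric polynomials of degree four in $d$, with absolutely bounded coefficients. Since $\sum d_i=0$, each of these is a fixed linear combination of $(\sum d_i^2)^2$ and $\sum d_i^4$. Hence $\mathbb E[\xi^4\mid M]\le C\mathcal B^2$.

Because $N$ is odd, $|M|\ge1$. Therefore

$$|M+\xi|\le|M|+\xi\operatorname{sgn}M+2\xi^4 .$$

Define $\tilde a\ge0$ by $\log\cosh\tilde a=U/N$. By (F2) and (11),

$$\hat a\le\tilde a\le\bar a\sqrt{\frac U{N\bar u}}\le\bar a\Bigl(1-\frac{\varepsilon\mathcal B}{4N}\Bigr).$$

Applying Jensen's inequality conditionally on $M$ in (2), we get

$$Q_N(\bar a)=Q(T)\ge e^{-U}\,\mathbb Ee^{-\tilde a|M|}\;e^{-C\bar a\mathcal B^2}=Q_N(\tilde a)\,e^{-C\bar a\mathcal B^2}.$$

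The hazard bound in (7) then gives

$$\frac2\pi\sqrt N\cdot\frac{\bar a\,\varepsilon\mathcal B}{4N}\le C\bar a\,\mathcal B^2 .$$

Since $\mathcal B>0$, it follows that $\mathcal B\ge\varepsilon/(C\sqrt N)$. This contradicts (18), because $\varepsilon^3\sqrt N\to\infty$.

All four cases are impossible, which proves Theorem 1. ∎

## 8 Supplementary Information - Proof of Theorem 3

**(a)** We may assume $T>0$. Add an idle individual if $N$ is even. Then (7) and (8) give $T\le2(N+1)\bar u\le2(U+u_{\max})$. The statement about equal watchers is part of (7).

**(b)** Put $q=2/\delta$ and $m(a)=(N^{-1}\sum a_i^q)^{1/q}$. It suffices to prove that $Q(T)\ge Q_N(m(a))$ for every allocation. This gives $m(a)\ge\bar a$, and strict convexity of the cost finishes the argument as in Theorem 2.

We start with an inequality for the weights $z_i=a_i^q/\sum_ja_j^q$, where $a\ne0$:

$$\sum_i(1+z_i)\,a_i^2\le(N+1)\,m(a)^2. \tag{19}$$

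The function $\omega(z)=z^\delta+z^{1+\delta}$ is strictly concave and then strictly convex on $[0,1]$. The hypothesis on $\delta$ says exactly that its tangent at $1/N$ is at least $\omega(1)$ at $z=1$. So $1/N$ lies in the concave part, and this tangent lies above $\omega$ on all of $[0,1]$. Hence $\sum\omega(z_i)\le N\omega(1/N)$. This is (19), since $a_i^2=m(a)^2(Nz_i)^\delta$.

Suppose the claim fails at $a^0$. Fix the rule $\chi=\operatorname{sgn}\sum a_i^0x_i$, and let $\mathcal E(a)>0$ be twice its error when the true parameters are $a$. For small $\eta>0$, the function

$$\log\mathcal E(a)-(1+\eta)\log Q_N(m(a))$$

is negative at $a^0$ and zero at the origin. It therefore attains its minimum over $\{a\ge0:m(a)\le m(a^0)\}$ at some $a\ne0$. Write $m=m(a)$, and use (6) at this $a$.

Varying the positive coordinates with $m$ fixed gives $\rho_i(1)=-a_i\partial_i\mathcal E=Lz_i$ for a common multiplier $L$. Shrinking $a$ cannot lower the objective, so

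$$L\ge(1+\eta)\,\mathcal E(a)\,\frac{m\,|Q_N'(m)|}{Q_N(m)}. \tag{20}$$

For $t\ge1$, put

$$\ell_t(\alpha)=\log\frac{\cosh t\alpha}{\cosh\alpha}=\int_1^t\alpha\tanh(r\alpha)\,dr .$$

This is increasing and concave in $\alpha^2$, by the expansion $\alpha\tanh\alpha=\sum_{k\ge1}8\alpha^2/((2k-1)^2\pi^2+4\alpha^2)$. Using the monotonicity of $Z_i$, then Jensen's inequality twice, and then (19),

$$\sum_i\rho_i(t)\ge L\sum_iz_i\frac{K_i(t)}{K_i(1)}\ge L\,e^{-\sum_j(1+z_j)\ell_t(a_j)}\ge L\,e^{-(N+1)\ell_t(m)} .$$

Integrate over $t\ge1$ and apply (20):

$$\mathcal E(a)\ge\int_1^\infty F'\ge\frac{L\,Q_N(m)}{m\,|Q_N'(m)|}\ge(1+\eta)\,\mathcal E(a).$$

This contradiction proves the claim. ∎
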